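\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{M}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\dhel}{d_{\mathrm{hel}}}
\newcommand{\pt}{\mathbf{1}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Distribution free rates for convex M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Areces and Duchi determine when a convex loss can be minimized uniformly over
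all data distributions, assuming that the parameter space consists of
achievable minimizers. We remove this assumption and identify the rate of
convergence. For every convex loss on a convex subset of $\R^d$, the minimax
excess risk lies, up to numerical constants, between the values of a Hellinger
modulus at $1/n$ and at $d/n$, and both ends are attained. At failure
probabilities exponentially small in $d$, the bounds match up to numerical
constants. A single estimator also attains the local modulus at every
distribution. The results involve no logarithms of $n$ and require no
boundedness, Lipschitz continuity or compactness.
\end{abstract}

\section{Introduction}

In convex M-estimation we observe i.i.d.\ data $Z_1,\ldots,Z_n$ from an
unknown distribution $P$ on $\cZ$ and seek a point of $\Theta\subset\R^d$
with small excess risk
\[
 r_P(\theta):=L_P(\theta)-L_P^\star,\qquad
 L_P(\theta):=\E_P[\ell_Z(\theta)],\qquad L_P^\star:=\inf_\Theta L_P .
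\]
We adopt the framework of Areces and Duchi~\cite{AD}. The set $\Theta$ is
closed and convex with non-empty interior. Each $\ell_z$ is closed, proper and
convex, finite on $\intr\Theta$, and measurable in $z$; points of $\cZ$ are
measurable. The class $\cP$ consists of all distributions under which
$\ell_Z(\theta)$ is integrable for $\theta\in\intr\Theta$ and has integrable
negative part for $\theta\in\Theta$. This class is convex and contains the
finitely supported distributions, and each $L_P$ is convex and lower
semicontinuous. If $L_P^\star=-\infty$ then $r_P\equiv+\infty$. The minimax
risk of the fixed problem $(\ell,\cZ,\Theta)$ is
\[
 \mm_n:=\inf_{\est}\,\sup_{P\in\cP}\E_{P^n}\big[r_P(\est)\big],
\]
where $\est:\cZ^n\to\Theta$ ranges over measurable estimators.

The main result of~\cite{AD} is a dichotomy. Suppose that $\Theta$ equals its
set of achievable minimizers, which informally means that no part of $\Theta$
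can be discarded before seeing data. Then $\mm_n\to0$ if and only if (i) the
losses are uniformly Lipschitz on each compact subset of $\intr\Theta$, and
(ii) for every $\epsilon>0$, one compact set contains an $\epsilon$-minimizer
of $L_Q$ for all finitely supported $Q$. Without achievability these
conditions are not necessary (Example~\ref{ex:hinge}). The dichotomy also does
not say how quickly a given solvable problem can be solved. Areces and Duchi
show that convergence can be arbitrarily slow, and they ask whether guarantees
adapted to the particular $P$ are possible.

One quantity addresses all three points. Let
$\cB(P,t):=\{Q\in\cP\mid\dhel^2(P,Q)\le t\}$, and define the robust excess
risk and its local and global moduli by
\begin{equation}\label{eq:modulus}
 U_{P,t}(\theta):=\sup_{Q\in\cB(P,t)}r_Q(\theta),\qquad
 \omega_P(t):=\inf_{\theta\in\Theta}U_{P,t}(\theta),\qquad
 \omega(t):=\sup_{P\in\cP}\omega_P(t).
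\end{equation}
Thus $\omega(t)$ is the cost of knowing the distribution only to within
squared Hellinger distance $t$. Its definition involves no sampling. We prove
that for every problem and every $n$,
\[
 \boxed{\;c\,\omega(1/n)\;\le\;\mm_n\;\le\;C\,\omega(d/n)\;}
\]
with numerical constants $c,C>0$. The upper bound is the harder half, because
$P$ generally cannot be estimated in Hellinger distance at all.

Describing minimax rates by a Hellinger modulus is an idea of Donoho and
Liu~\cite{DL}, who treat linear functionals over convex models; see
also~\cite{JN,PW}, and~\cite{CV} for location estimation. The
quantity~\eqref{eq:modulus} is essentially the constrained
decision-estimation coefficient~\cite{FGH} for passive observations. The
closest general result is that of Chen et al.~\cite{Chen}. For convex model
classes with bounded rewards, they characterize sample complexity by this
coefficient, up to a factor involving the logarithm of a fractional covering
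number at the target accuracy. For convex losses that number typically
diverges as the error tends to zero, and it can be infinite for solvable
problems such as Example~\ref{ex:hinge}. Our bounds depend only on $d$ and
allow unbounded losses. For the log loss, sharp rates are known for discrete
distributions~\cite{Mourtada} and for mixtures~\cite{Ratio}; the latter work
also combines Hellinger localization with convex geometry. In online
prediction of finitely many outcomes, \cite{Ucal} determines the regret of
each proper loss up to a factor logarithmic in the horizon and linear in the
number of outcomes.

Instance-specific theory for stochastic optimization includes local oracle
complexity~\cite{ZCDL}, asymptotic optimality for smooth problems~\cite{DR},
finite-sample results for smooth strongly convex problems~\cite{JP}, and local
minimax rates for linear losses~\cite{YY}. Our local result uses no structure
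beyond convexity. Optimizing over a divergence ball around the empirical
distribution is standard in distributionally robust
optimization~\cite{DGN,VEK}, where worst-case excess risk is also a familiar
criterion~\cite{AZ,SKS}. Our estimators build on it.

Section~\ref{sec:results} states the results and outlines their proofs,
Section~\ref{sec:proofs} proves the two theorems, and
Section~\ref{sec:discussion} lists what remains open.

\paragraph{Notation}
We write $\dhel^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,1]$, which is
convex in each argument. A point mass is $\pt_z$, the empirical distribution
of $n$ observations is $P_n$, and $Qg=\int g\,dQ$. The volume of a set $A$ is
$|A|$, and $[a]_+=\max\{a,0\}$. The letters $c,C$ and the constants implicit
in $\lesssim$ and $\asymp$ are numerical unless we say otherwise. They may
change between occurrences.

\section{Minimax bounds via the Hellinger modulus}\label{sec:results}

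\subsection{The minimax bounds: arbitrary domains}

\begin{theorem}\label{thm:global}
For every problem $(\ell,\cZ,\Theta)$ and every $n\ge1$,
\[
 c\,\omega(1/n)\le\mm_n\le C\,\omega(d/n).
\]
\end{theorem}

The value of $\mm_n$ does not change if we allow only finitely supported $P$
(Appendix~\ref{app:finite}), so the lower bound also holds in the form used
in~\cite{AD}. Lemma~\ref{lem:growth} below shows that
$\omega(\lambda t)\le4\lambda^2\omega(t)$ for $\lambda\ge1$. This gives the
dividing line without the achievability assumption, together with the exact
rate in each fixed dimension.

\begin{corollary}
For every problem, $\omega(1/n)\lesssim\mm_n\lesssim d^2\omega(1/n)$ and
$\lim_n\mm_n\asymp\lim_{t\downarrow0}\omega(t)$. In particular, $\mm_n\to0$ if
and only if $\omega(t)\to0$ as $t\downarrow0$.
\end{corollary}

Neither radius in Theorem~\ref{thm:global} can be improved, as we verify in
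Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
In each dimension $d$ there are two problems, both with
$\omega(t)\asymp\sqrt t$ for $t\le1$, whose minimax risks for $n\ge d$ are of
order $\omega(1/n)$ and $\omega(d/n)$, respectively.
\end{proposition}

\begin{example}[Hinge loss on separable data]\label{ex:hinge}
Let $\Theta=[0,\infty)$, $\cZ=(0,\infty)$ and $\ell_z(\theta)=[1-\theta/z]_+$,
so that $L_Q^\star=0$ for all $Q$. No compact set nearly minimizes every
$\ell_z$, so condition (ii) of the introduction fails. Placing mass $t\le1$ at
a large $z$ shows $\omega(t)\ge t$. If $P(Z>\theta)\le t$, then each
$Q\in\cB(P,t)$ has
$r_Q(\theta)\le Q(Z>\theta)\le(\sqrt t+\sqrt{2t})^2\le6t$. Hence
$\mm_n\asymp1/n$.
\end{example}

\subsection{The minimax bounds: individual distributions}

The local modulus governs the difficulty of each $P$, even when the global
minimax risk is infinite.

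\begin{theorem}\label{thm:local}
Fix any problem, $n\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,\infty)$.
\begin{enumerate}
\item[(a)] There is an estimator $\est$ such that, for every $P\in\cP$, with
probability at least $1-\delta$,
\[
 r_P(\est)\le C\,\omega_P\Big(C\,\frac{d+\log(1/\delta)}{n}\Big)+\epsilon .
\]
\item[(b)] Let $\delta\le1/64$, $t=\min\{\frac{\log(1/\delta)}{12n},\frac12\}$
and $P\in\cP$. If an estimator satisfies $Q^n(r_Q(\est)>\epsilon)\le\delta$
for all $Q\in\cB(P,t)$, then $\epsilon\ge\omega_P(t)/8$.
\end{enumerate}
\end{theorem}

In part (a), $\epsilon$ is an optimization tolerance that can be made
arbitrarily small at no cost. When $\log(1/\delta)\ge d$, the two parts match
up to numerical factors in the accuracy and the sample size, although the
estimator in (b) may be tailored to $P$ and the one in (a) is not.

Let $\mm_{n,\delta}$ be the infimum of those $\epsilon$ for which some
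estimator has $\sup_PP^n(r_P(\est)>\epsilon)\le\delta$. Taking suprema over
$P$ and using $\omega(\lambda t)\le4\lambda^2\omega(t)$, along with
$\omega(t)=\omega(1)$ for $t\ge1$, gives a formula whose constants do not
depend on the dimension.

\begin{corollary}
For every problem, every $n$ and every $\delta\le\min\{e^{-d},1/64\}$,
\[
 \mm_{n,\delta}\asymp\omega\Big(\frac{\log(1/\delta)}{n}\Big).
\]
\end{corollary}

\begin{example}[Medians]
For $\ell_z(\theta)=|\theta-z|-|z|$ on $\Theta=\cZ=\R$, the minimax risk is
infinite~\cite{AD}. Let $q_\alpha$ be the quantiles of $P$ and let
$a=\sqrt{2t}<1/4$. Each $Q\in\cB(P,t)$ is within total variation $a$ of $P$.
So any median $\theta_Q$ of $Q$ lies in $[q_{1/2-2a},q_{1/2+2a}]$, and
$r_Q(q_{1/2})\le2a|q_{1/2}-\theta_Q|$. Thus
$\omega_P(t)\le2a(q_{1/2+2a}-q_{1/2-2a})$. This is finite for every $P$, and it
is $O(t)$ when $P$ has a density bounded below near its median.
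\end{example}

\subsection{The minimax bounds: compact domains}

When $\Theta$ is compact, the rate can be read from second differences of the
optimal value. Define
\[
 J(t):=\sup\big\{2L^\star_{(P+Q)/2}-L_P^\star-L_Q^\star \;\big|\;
 P,Q\in\cP,\ \dhel^2(P,Q)\le t\big\}.
\]

\begin{proposition}\label{prop:two-point}
If $\Theta$ is compact, then
$\frac12J(t)\le\omega(t)\le16\lceil\log_2(d+1)\rceil J(t)$. Consequently
$\mm_n\asymp J(1/n)$, with constants depending only on $d$.
\end{proposition}

The proof is in Appendix~\ref{app:two-point}. The expression in braces equals
$\inf_\Theta(r_P+r_Q)$, so on a compact domain the two-point method always
gives the correct rate. Compactness is needed, since $J\equiv0$ in
Example~\ref{ex:hinge}.

\begin{example}[Slow rates]
Let $\Theta=[0,1]$, $\cZ=\{0,1\}$ and $\ell_z(\theta)=\theta+z\theta^{-a}/a$
with $a>0$, a loss of the type used for the slow-rate lower bound
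in~\cite{AD}. Constants here depend on $a$. With $\beta=1/(1+a)$, the optimal
value under $P(Z=1)=p$ is $(1+1/a)p^\beta$. For $p<q$, homogeneity bounds the
second difference by a multiple of $(q-p)^2q^{\beta-2}$, and the Hellinger
constraint gives $(q-p)^2\le\min\{q^2,8qt\}$. So $J(t)\lesssim t^\beta$, and
$(p,q)=(0,t)$ attains this order. Hence $\mm_n\asymp n^{-1/(1+a)}$.
\end{example}

\subsection{Proof outlines}

For the lower bounds, we run an accurate estimator on data from $P$. For each
distribution near $P$, most of the resulting outputs are nearly optimal. A
peeling argument turns this into one point that is nearly optimal for all
nearby distributions, with no loss in the dimension.

The upper bounds take three steps. First, although $\cB(P,t)$ and $\cB(P_n,t)$
may be disjoint, their support functions at any one fixed function are
comparable after changing the radius by a constant factor. The proof uses a
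clipped statistic, as in robust mean estimation~\cite{Catoni}; see~\cite{ZD}
for the role of Hellinger distance in one-sided tests of a mean.

Second, these comparisons need not hold at all parameters simultaneously, but
the parameters at which they fail occupy little volume. So we do not return an
empirical minimizer. We return the centroid of an empirical sublevel set, and
we control it with Gr\"unbaum's inequality, as in the center-of-gravity
method. Sublevel sets at comparable heights have volume ratio at most $C^d$,
which is why the radius is $d/n$ with no logarithm.

Third, the excess risk contains a supremum over competing parameters, which
may range over an unbounded set. We penalize competitors that are themselves
beaten, in the spirit of estimation by pairwise tests~\cite{Birge}, and control
the penalized supremum by the same volume argument.

\section{Proofs of the main results}\label{sec:proofs}

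\subsection{Background}

\subsubsection{Facts from convexity}

We use three classical results. Let $A\subset\R^k$ be bounded and convex with
positive volume. The Rogers--Shephard inequality~\cite{RS} states that
$|A-A|\le\binom{2k}{k}|A|\le4^k|A|$. Gr\"unbaum's inequality~\cite{Gr} states
that every closed halfspace containing the centroid of $A$ contains at least a
fraction $1/e$ of its volume. Finally, for a finitely supported probability
$\pi$ on $\cP$, write $r_\pi=\sum\pi(Q)r_Q$ and $\bar\pi=\sum\pi(Q)Q$, the
sums running over the support. If $K\subset\Theta$ is compact and convex and
$\mathcal{Q}\subset\cP$, then
\begin{equation}\label{eq:minimax}
 \min_{\theta\in K}\sup_{Q\in\mathcal{Q}}r_Q(\theta)
 =\sup_{\pi\text{ on }\mathcal{Q}}\,\min_{\theta\in K}r_\pi(\theta).
\end{equation}
This is the minimax theorem~\cite{Sion} applied to the affine minorants of the
functions $r_Q$.

\subsubsection{Mixtures and growth of the modulus}

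If $L_Q^\star$ is finite on the support of $\pi$, then $r_\pi$ and
$r_{\bar\pi}$ differ by a constant, so
\begin{equation}\label{eq:mixture}
 r_\pi=r_{\bar\pi}+\Gamma(\pi),\qquad\Gamma(\pi):=\inf_\Theta r_\pi .
\end{equation}

\begin{lemma}\label{lem:growth}
For $t>0$ and $\lambda\ge1$, we have
$U_{P,\lambda t}\le\lambda\big(U_{P,t}+\omega_P(\lambda t)\big)$ and
$\omega(\lambda t)\le4\lambda^2\omega(t)$.
\end{lemma}
\begin{proof}
In each claim we may assume that the modulus on the right is finite. If
$Q\in\cB(P,\lambda t)$, then $\bar Q=(1-1/\lambda)P+Q/\lambda\in\cB(P,t)$,
and~\eqref{eq:mixture} gives $r_Q/\lambda\le r_{\bar Q}+\omega_P(\lambda t)$.
This is the first claim. If $Q\in\cB(P,2t)$ and $\bar Q=(P+Q)/2$, then both
$P$ and $Q$ lie in $\cB(\bar Q,t)$. So~\eqref{eq:mixture} gives
$r_Q/2\le r_{\bar Q}+\omega_{\bar Q}(t)\le U_{P,t}+\omega(t)$. Thus
$\omega(2t)\le4\omega(t)$, and iteration gives the second claim.
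\end{proof}

\subsubsection{The effective parameter space}

The next lemma takes the place of the achievability assumption.

\begin{lemma}\label{lem:domain}
All non-empty sets of the form $\dom U_{P,t}=\{U_{P,t}<\infty\}$, with
$P\in\cP$ and $t>0$, coincide. For $x,y$ in this common set,
$\sup_z|\ell_z(x)-\ell_z(y)|<\infty$.
\end{lemma}
\begin{proof}
Let $U_{P,t}(x)<\infty$ and $\alpha=\min\{t,1/2\}$. Every
$(1-\alpha)P+\alpha\pt_z$ lies in $\cB(P,t)$, so $L_P(x)$ and all $\ell_z(x)$
are finite. Whenever $z\mapsto\ell_z(y)$ is finite and $P$-integrable,
\[
 \alpha\sup_z\,[\ell_z(x)-\ell_z(y)]
 \le U_{P,t}(x)+(1-\alpha)[L_P(y)-L_P(x)]<\infty .
\]
Taking $y\in\intr\Theta$ shows that $\ell_Z(x)$ is integrable under every
member of $\cP$. If also $U_{P',t'}(y)<\infty$, the display therefore applies
to $(x,y)$ and, with $P'$ and $t'$, to $(y,x)$. The two losses have bounded
difference, which implies $U_{P,t}(y)<\infty$.
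\end{proof}

If all these domains are empty, the upper bounds are vacuous. If the common
domain is a single point, returning it gives excess risk at most $\omega_P(t)$
for all $P$ and $t$. Otherwise, let $\Theta_0$ be its relative interior. We
regard $\Theta_0$ as an open convex subset of $\R^k$, $1\le k\le d$, and take
all volumes there. Convexity gives $\inf_{\Theta_0}U_{P,t}=\omega_P(t)$.

The map $x\mapsto\ell_\cdot(x)$ is continuous on $\Theta_0$ in the uniform
metric. Indeed, $\sigma(y)=\sup_z[\ell_z(y)-\ell_z(x)]$ is finite and convex,
hence continuous, and $-\sigma(2x-y)\le\ell_z(y)-\ell_z(x)\le\sigma(y)$ for $y$
near $x$.

For measurable $g:\cZ\to\R$ bounded above, define the support function
$\Phi_{P,t}(g):=\sup_{Q\in\cB(P,t)}Qg$. At an empirical distribution it equals
\[
 \sup\Big\{q_0\sup g+\sum_{i=1}^nq_ig(Z_i)\;\Big|\;
 q\ge0,\ \sum_{i=0}^nq_i=1,\ \sum_{i=1}^n\sqrt{q_i/n}\ge1-t\Big\},
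\]
a continuous function of $(g(Z_i))_{i\le n}$. By continuity, the suprema and
infima over parameters below reduce to countable dense subsets of $\Theta_0$
(or of $\intr\Theta$, in the case of $L_Q^\star$). So the random functions we
use are jointly measurable, and by Fubini's theorem so are the volumes and
centroids of their sublevel sets.

\subsection{Proof of Theorems~\ref{thm:global} and~\ref{thm:local}: the lower bounds}

\begin{lemma}\label{lem:majority}
Let $\mathcal{Q}\subset\cP$ be convex and $\epsilon<\infty$. Suppose a
probability measure $\mu$ on $\Theta$ has $\mu(r_Q\le\epsilon)\ge2/3$ for each
$Q\in\mathcal{Q}$. Then some $\theta\in\Theta$ has
$\sup_{Q\in\mathcal{Q}}r_Q(\theta)\le3\epsilon$.
\end{lemma}
\begin{proof}
Choose a compact convex $K\subset\Theta$ with $\mu(K)>5/6$. Each set
$S_Q=\{\theta\in K\mid r_Q(\theta)\le\epsilon\}$ has measure above $1/2$, so
any two of them meet. By~\eqref{eq:minimax} it suffices to prove
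$\min_Kr_\pi\le3\epsilon$ for each $\pi$ on $\mathcal{Q}$. We use induction on
the size of its support.

Averaging over $\mu$ gives $\theta_1\in K$ with
$a:=\pi(\{Q\mid\theta_1\in S_Q\})>1/2$. If $a=1$, as in the base case, we are
done. Otherwise write $\pi=a\pi_1+(1-a)\pi_2$ by conditioning on this event
and its complement. Then $\Gamma(\pi_1)\le\epsilon$, and
$\Gamma(\pi_2)\le3\epsilon$ by induction. At a point of
$S_{\bar\pi_1}\cap S_{\bar\pi_2}$, identity~\eqref{eq:mixture} gives
$r_\pi\le\epsilon+a\epsilon+3(1-a)\epsilon\le3\epsilon$.
\end{proof}

We now prove Theorem~\ref{thm:local}(b). For $Q\in\cB(P,t)$, let
$\bar Q=(P+Q)/2\in\cB(P,t)$. Then
\[
 D_{\rm kl}(P\|\bar Q)\le\chi^2(P\|\bar Q)
 =\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\le2\dhel^2(P,Q)\le2t .
\]
The event $E=\{r_{\bar Q}(\est)>\epsilon\}$ has $\bar Q^n(E)\le\delta$. Data
processing gives $P^n(E)\log(1/\delta)\le2nt+\log2$, so $P^n(E)\le1/3$. Apply
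Lemma~\ref{lem:majority} to the convex family of all such $\bar Q$, with $\mu$
the law of $\est$ under $P^n$. We obtain one $\theta$ with
$r_{\bar Q}(\theta)\le3\epsilon$ for every $Q\in\cB(P,t)$.

The sets $\{r_P\le\epsilon\}$ and $\{r_Q\le\epsilon\}$ must meet. Otherwise
$\est$ would test $P^n$ against $Q^n$ with both errors at most $\delta$, and
Cauchy--Schwarz would give $\int\sqrt{dP^ndQ^n}\le2\sqrt\delta$. But this
integral is at least $(1-t)^n\ge e^{-2nt}\ge\delta^{1/6}>2\sqrt\delta$. Hence,
by~\eqref{eq:mixture},
\[
 r_Q(\theta)\le2r_{\bar Q}(\theta)+\inf_\Theta(r_P+r_Q)\le8\epsilon ,
\]
and so $\omega_P(t)\le8\epsilon$.

For Theorem~\ref{thm:global}, suppose $\mm_n<b<\infty$. By Markov's inequality,
some estimator meets the hypothesis just used at every $P$, with
$\epsilon=64b$ and $\delta=1/64$. Here $t\ge1/(4n)$, so
$\omega(1/(4n))\le512b$. Lemma~\ref{lem:growth} then gives
$\omega(1/n)\lesssim\mm_n$. \qed

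\subsection{Comparing Hellinger balls along one function}

Set $\kappa:=33^2$ for the rest of the paper.

\begin{lemma}\label{lem:scalar}
For $P\in\cP$, bounded measurable $g$ and $t>0$, each of the inequalities
\[
 \Phi_{P,t}(g)\le\Phi_{P_n,\kappa t}(g),\qquad
 \Phi_{P_n,t}(g)\le\Phi_{P,\kappa t}(g)
\]
fails with probability at most $4e^{-nt}$.
\end{lemma}
\begin{proof}
We show that for each fixed $a\in\R$, with probability at least $1-4e^{-nt}$,
\begin{equation}\label{eq:level}
 \max\{\Phi_{P,t}(g),\Phi_{P_n,t}(g)\}>a\quad\text{implies}\quad
 \min\{\Phi_{P,\kappa t}(g),\Phi_{P_n,\kappa t}(g)\}>a .
\end{equation}
The first inequality then follows by letting $a\uparrow\Phi_{P,t}(g)$, and the
second by taking $a=\Phi_{P,\kappa t}(g)$. After shifting $g$ we may assume
$a=0$. We may also assume $b:=\sup g>0$, as otherwise~\eqref{eq:level} is
vacuous.

Let $s=256t$, and let $\tau$ be the least number in $[b,\infty)$ for which
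$\psi:=\max\{g/\tau,-1\}$ has $P\psi^2\le s$. It exists because $P\psi^2$
decreases continuously to zero as $\tau$ grows. Then $|\psi|\le1$, and either
$\tau=b$ or $P\psi^2=s$. Both $\psi$ and $\psi^2$ have variance at most $s$. By
Bernstein's inequality, the bounds
\[
 |P_n\psi-P\psi|\le s/8,\qquad|P_n\psi^2-P\psi^2|\le s/8
\]
hold outside an event of probability at most $4e^{-ns/139}\le4e^{-nt}$. Assume
that they hold.

Suppose $Qg>0$ for some $Q\in\cB(\mu,t)$, where $\mu\in\{P,P_n\}$. Write
$dQ-d\mu=2\sqrt{d\mu}\,(\sqrt{dQ}-\sqrt{d\mu})+(\sqrt{dQ}-\sqrt{d\mu})^2$.
Since $g\le\tau\psi$ and $\mu\psi^2\le288t$, Cauchy--Schwarz gives
\[
 0<Q\psi\le\mu\psi+2\sqrt{2t\,\mu\psi^2}+2t\le\mu\psi+50t .
\]
Hence $\nu\psi>-3s/8$ for both $\nu=P$ and $\nu=P_n$.

Fix either $\nu$, choose $z$ with $g(z)>b/2$, and define the positive measure
$\widetilde Q=(1+\psi)\nu+s\pt_z$. Because $(1+\psi)g=\tau(1+\psi)\psi$,
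\[
 \widetilde Qg=\tau(\nu\psi+\nu\psi^2)+sg(z)>0 .
\]
The last step uses $sg(z)>\tau s/2$ when $\tau=b$, and $\nu\psi^2\ge7s/8$
otherwise. Moreover,
$\|\sqrt{d\widetilde Q}-\sqrt{d\nu}\|_2\le\sqrt{\nu\psi^2}+\sqrt s\le33\sqrt t$.
Let $\varphi\in[0,\pi/2]$ be the angle between these two square roots in
$L^2$. The normalization $Q'$ of $\widetilde Q$ belongs to $\cP$ and satisfies
\[
 \dhel^2(\nu,Q')=1-\cos\varphi\le\sin^2\varphi
 \le\big\|\sqrt{d\widetilde Q}-\sqrt{d\nu}\big\|_2^2\le\kappa t .
\]
Since $Q'g>0$, this proves~\eqref{eq:level}.
\end{proof}

\subsection{Minimizing a convex function from pointwise estimates}

\begin{lemma}\label{lem:volume}
Let $A\subset B\subset\R^k$ be bounded convex sets with $0<|B|\le\gamma^k|A|$,
and let $0<\eta\le1/2$. Let $N$ be a jointly measurable random set with
$\PP(x\in N)\le p$ for each $x$. With probability at least
$1-2(16\gamma/\eta)^kp$, every convex $S$ with
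$A\setminus N\subset S\subset B\cup N$ satisfies
\[
 |S\cap N|<\eta^k|A\setminus N| .
\]
In particular, for each $x\in S$ there is $a\in A\setminus N$ with
$(1-\eta)x+\eta a\in S\setminus N$.
\end{lemma}
\begin{proof}
Translate so that $0\in A$, and let $\|\cdot\|$ be the gauge of $B-B$. This is
a norm, and it is at most $1$ on $B$. By the Rogers--Shephard inequality,
$B'=\{x\mid\|x\|\le4\}$ has volume at most $(16\gamma)^k|A|$. By Fubini's
theorem and Markov's inequality, $|N\cap B'|<\eta^k|A|/2$ with the stated
probability. On this event $|A\setminus N|>|A|/2$, so
$|N\cap B'|<\eta^k|A\setminus N|$.

It remains to show $S\subset B'$. If this fails, convexity gives $x\in S$ with
$\|x\|=4$. The set $\frac12x+\frac12(A\setminus N)$ lies in $S$, and its points
have norm in $[3/2,5/2]$. It therefore misses $B$ and lies in $N\cap B'$. Its
volume is $2^{-k}|A\setminus N|\ge\eta^k|A\setminus N|$, a contradiction. For
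the last claim, $(1-\eta)x+\eta(A\setminus N)$ is a subset of $S$ with volume
greater than $|S\cap N|$.
\end{proof}

We apply the lemma to sublevel sets $A=\{F\le a\}$ and $B=\{F\le b\}$ of a
finite convex function on a bounded open convex set. If $F(x)<a\le b$, then
contracting $B$ toward $x$ shows that we may take
\begin{equation}\label{eq:ratio}
 \gamma=\frac{b-F(x)}{a-F(x)} .
\end{equation}

Let $F$ be a deterministic function and $\widehat F$ a random function on
$\Theta_0$, both finite and convex with positive infimum. For $M\ge1$, call
$\widehat F$ an \emph{$(M,p)$-approximation} of $F$ if
\[
 \PP\big(\widehat F(x)/F(x)\notin[1/M,M]\big)\le p
 \quad\text{for each fixed }x\in\Theta_0 .
\]

\begin{proposition}\label{prop:centroid}
Put $q=2(6144M^4)^kp$.
\begin{enumerate}
\item[(a)] If $\widehat F$ is an $(M,p)$-approximation of $F$ and
$K\subset\Theta_0$ is non-empty, open and convex, then
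$\PP\big(\inf_K\widehat F<\inf_KF/(2M)\big)\le q$.
\item[(b)] There is a rule, not depending on $F$, $M$ or $p$, that maps two
independent $(M,p)$-approximations $\widehat F_1,\widehat F_2$ of $F$ to a point
$\est\in\Theta_0$ with $\PP\big(F(\est)>32M^4\inf F\big)\le3q$.
\end{enumerate}
\end{proposition}
\begin{proof}
First let $K$ be bounded. Put $f=\inf_KF$ and $\widehat f=\inf_K\widehat F$,
and let $N$ be the set on which $\widehat F/F\notin[1/M,M]$. Define subsets of
$K$ by
\[
 A=\{F\le2f\},\qquad S=\{\widehat F\le4Mf\},\qquad B=\{F\le4M^2f\}.
\]
Then $A\setminus N\subset S\subset B\cup N$, and $\widehat F\le2Mf$ on
$A\setminus N$. By~\eqref{eq:ratio} at a point with $F\le3f/2$, we may take
$\gamma=8M^2$. With $\eta=1/(48M^2)$, the conclusion of Lemma~\ref{lem:volume}
holds with probability at least $1-q$. We work on that event.

For $x\in S$, take $y=(1-\eta)x+\eta a\notin N$ as in the lemma. Then
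\[
 f\le F(y)\le M\widehat F(y)\le M\widehat F(x)+2\eta M^2f .
\]
Hence $f/(2M)\le\widehat f\le2Mf$. This proves (a) for bounded $K$. The general
case follows by exhausting $K$ with bounded open convex sets, since the
corresponding failure events increase.

Still on this event, let $T=\{x\in K\mid\widehat F(x)<2\widehat f\}\subset S$.
Choose $x\in K$ with $\widehat F(x)<3\widehat f/2$. Since
$3\eta\cdot2Mf\le\widehat f/4$, the set $(1-3\eta)x+3\eta(A\setminus N)$ lies in
$T$. Therefore
\[
 |T|\ge3^k\eta^k|A\setminus N|>3|T\cap N|\ge3|T\setminus B| .
\]
If the centroid of $T$ were outside $B$, a subgradient of $F$ there would
define a halfspace that contains the centroid and misses $B$. Gr\"unbaum's
inequality would give $|T\setminus B|\ge|T|/e$, a contradiction. Thus
\begin{equation}\label{eq:centroid}
 \PP\Big(F(\operatorname{centroid}T)>4M^2\inf_KF\Big)\le q .
\end{equation}

For (b), fix $x_0\in\Theta_0$ and set
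$K_j=\{x\in\Theta_0\mid\|x-x_0\|_2<j\}$ for integers $j\ge1$. The rule finds the
least $\hat\jmath$ with
$\inf_{K_{\hat\jmath}}\widehat F_1<2\inf\widehat F_1$ and returns
\[
 \est=\operatorname{centroid}\Big\{x\in K_{\hat\jmath}\;\Big|\;
 \widehat F_2(x)<2\inf_{K_{\hat\jmath}}\widehat F_2\Big\}.
\]
Let $f_\star=\inf F$, and let $j_0$ be least with
$\inf_{K_{j_0}}F<8M^2f_\star$. Evaluating at one fixed point shows
$\inf\widehat F_1\le2Mf_\star$ with probability at least $1-p$. If $j_0>1$,
part (a) gives $\inf_{K_{j_0-1}}\widehat F_1\ge4Mf_\star$ with probability at
least $1-q$. On these events $\hat\jmath\ge j_0$. Now condition on
$\widehat F_1$ and apply~\eqref{eq:centroid} to $\widehat F_2$ and
$K_{\hat\jmath}$.
\end{proof}

\subsection{A penalized pairwise criterion}\label{sec:pairwise}

Fix a base radius $t>0$ and a tolerance $\epsilon>0$. For $\mu\in\cP$,
$x,y\in\Theta_0$ and integers $-4\le i\le4$, define
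\[
 D^i_\mu(x,y):=\Phi_{\mu,\kappa^{i+4}t}\big(\ell_\cdot(x)-\ell_\cdot(y)\big).
\]
By Lemma~\ref{lem:domain} and the remarks after it, these functions are finite
and continuous. They are convex in $x$, increase with $i$, vanish when $x=y$,
and obey the triangle inequality. For $0\le j\le4$, set $\eta_j=4^{-j-1}$ and
\[
 W^j_\mu(x):=\epsilon+\sup_{y\in\Theta_0}
 \Big\{D^j_\mu(x,y)-\eta_j\big[D^{-j}_\mu(y,x)\big]_+\Big\},\qquad
 w^j_\mu:=\inf_{\Theta_0}W^j_\mu .
\]
The definitions give
\begin{equation}\label{eq:chain}
 \epsilon\le W^0_\mu\le\cdots\le W^4_\mu\le\epsilon+U_{\mu,\kappa^8t}.
\end{equation}

\subsubsection{Deterministic properties}

\begin{lemma}\label{lem:pairwise}
For all $x,a\in\Theta_0$ and $0\le j\le4$, with the subscript $\mu$ suppressed,
\begin{enumerate}
\item[(i)] $W^j(x)\le W^j(a)+2[D^j(x,a)]_+$,
\item[(ii)] $D^j(x,a)\le2\max\{W^j(x),W^j(a)\}$,
\item[(iii)] $D^j(x,a)\le2\kappa^8\big([D^{-j}(x,a)]_++W^j(a)\big)$.
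\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $D^j(x,y)\le D^j(x,a)+D^j(a,y)$ and
$[D^{-j}(y,a)]_+\le[D^{-j}(y,x)]_++[D^j(x,a)]_+$.

For (ii), the finite number $b=\max\{D^j(x,a),D^j(a,x)\}\ge0$ satisfies
$b\le\max\{W^j(x),W^j(a)\}+\eta_jb$ by the definition of $W^j$.

For (iii), let $g=\ell_\cdot(x)-\ell_\cdot(a)$ and
$\lambda=\kappa^{2j}\le\kappa^8$. If $Q\in\cB(\mu,\kappa^{4+j}t)$, then
$\bar Q=(1-1/\lambda)\mu+Q/\lambda\in\cB(\mu,\kappa^{4-j}t)$, and
$Qg=\lambda\bar Qg-(\lambda-1)\mu g$. Now use $\bar Qg\le D^{-j}(x,a)$ and
$-\mu g\le D^j(a,x)\le W^j(a)+[D^{-j}(x,a)]_+$.
\end{proof}

By (i), $W^j_\mu$ is either identically infinite or finite and continuous. In
the finite case, let $a$ be the first point of a fixed dense sequence in
$\Theta_0$ with $W^j_\mu(a)<2w^j_\mu$, and define the convex function
$G^j_\mu(x):=W^j_\mu(a)+[D^j_\mu(x,a)]_+$. Parts (i) and (ii) give
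\begin{equation}\label{eq:convexify}
 \tfrac12W^j_\mu\le G^j_\mu\le6W^j_\mu .
\end{equation}
In the infinite case we set $G^j_\mu\equiv\epsilon$ as a default.

Next apply (i) and (iii) at the same point $a$, bound $D^{-j}$ by $D^0$, and use
(ii) with index $0$. This yields
\begin{equation}\label{eq:stable}
 W^j_\mu\lesssim W^0_\mu+w^j_\mu .
\end{equation}
Finally, $U_{\mu,t}(x)\le D^0_\mu(x,a)+U_{\mu,t}(a)$ for every $a\in\Theta_0$.
Using (ii) and~\eqref{eq:chain} and minimizing over $a$, we obtain
\begin{equation}\label{eq:risk}
 r_\mu\le U_{\mu,t}\le2W^0_\mu+3\omega_\mu(\kappa^8t)\quad\text{on }\Theta_0 .
\end{equation}

\subsubsection{Comparing the empirical and population criteria}

\begin{proposition}\label{prop:pointwise}
Fix $P\in\cP$, $x\in\Theta_0$, $0\le j\le3$ and a sample size $m$. Each of the
inequalities
\[
 W^j_P(x)\le W^{j+1}_{P_m}(x),\qquad W^j_{P_m}(x)\le5W^{j+1}_P(x)
\]
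fails with probability at most $C^de^{-mt}$.
\end{proposition}
\begin{proof}
Write $D^i=D^i_P$ and $\widehat D^i=D^i_{P_m}$. For fixed $y$,
Lemma~\ref{lem:scalar} gives $D^j(x,y)\le\widehat D^{j+1}(x,y)$ and
$\widehat D^{-j-1}(y,x)\le D^{-j}(y,x)$ with probability at least
$1-8e^{-mt}$. In that case
\[
 W^{j+1}_{P_m}(x)\ge\epsilon+D^j(x,y)-\eta_j[D^{-j}(y,x)]_+ .
\]
The right side is deterministic. Letting it increase to $W^j_P(x)$ along a
sequence of points $y$ proves the first claim.

For the second, assume $\Delta:=W^{j+1}_P(x)<\infty$, and put
$\eta=\eta_{j+1}$ and $\Lambda=\Delta/\eta$. Let $N$ be the set of
$y\in\Theta_0$ that violate at least one of
\[
 D^{-j-1}(y,x)\le\widehat D^{-j}(y,x),\qquad
 \widehat D^j(y,x)\le D^{j+1}(y,x),\qquad
 \widehat D^j(x,y)\le D^{j+1}(x,y).
\]
Lemma~\ref{lem:scalar} gives $\PP(y\in N)\le12e^{-mt}$. Fix a bounded open
convex $K\subset\Theta_0$ containing $x$, and define subsets of $K$ by
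\[
 A=\{D^{j+1}(\cdot,x)\le\Lambda\},\quad
 S=\{\widehat D^{-j}(\cdot,x)\le\Lambda\},\quad
 B=\{D^{j+1}(\cdot,x)\le4\kappa^8\Lambda\}.
\]
The second inequality defining $N$ gives $A\setminus N\subset S$. The first,
with Lemma~\ref{lem:pairwise}(iii), gives $S\setminus N\subset B$.
By~\eqref{eq:ratio} we may take $\gamma=4\kappa^8$. So the conclusion of
Lemma~\ref{lem:volume} holds with probability at least $1-C^de^{-mt}$, and we
work on that event.

Let $y\in S$, and choose $a\in A\setminus N$ with
$v=(1-\eta)y+\eta a\in S\setminus N$. Then $\widehat D^j(a,x)\le\Lambda$ and
\[
 \widehat D^j(x,v)\le D^{j+1}(x,v)\le\Delta+\eta[D^{-j-1}(v,x)]_+
 \le\Delta+\eta\Lambda=2\Delta .
\]
Convexity gives, for every $z$,
\[
 (1-\eta)[\ell_z(x)-\ell_z(y)]
 \le\ell_z(x)-\ell_z(v)+\eta[\ell_z(a)-\ell_z(x)] .
\]
Hence $(1-\eta)\widehat D^j(x,y)\le3\Delta$, and so
$\widehat D^j(x,y)\le4\Delta$ for all $y\in S$.

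For $y\in K\setminus S$, put $\alpha=\Lambda/\widehat D^{-j}(y,x)\in(0,1)$ and
$y'=x+\alpha(y-x)$. Convexity of the losses gives $y'\in S$ and
$\alpha\widehat D^j(x,y)\le\widehat D^j(x,y')\le4\Delta$. That is,
\[
 \widehat D^j(x,y)\le4\eta\,\widehat D^{-j}(y,x)=\eta_j\widehat D^{-j}(y,x).
\]
So the supremum defining $W^j_{P_m}(x)$, restricted to $y\in K$, is at most
$4\Delta$. The bound on the failure probability does not depend on $K$, and the
restricted suprema increase as $K\uparrow\Theta_0$. Thus, with the same
probability, $W^j_{P_m}(x)\le\epsilon+4\Delta\le5\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}: the upper bound}

Constant estimators give $\mm_n\le\omega(1)$. By this and
Lemma~\ref{lem:growth}, we may assume that $n\ge2$ and that $\omega$ is positive
and finite at all positive radii. Let $m=\lfloor n/2\rfloor$ and
$s=d/m\le3d/n$, and define the convex functions
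\[
 F_\mu:=U_{\mu,s}+\omega(s)\quad\text{on }\Theta_0,\qquad\mu\in\cP .
\]
The estimator applies the rule of Proposition~\ref{prop:centroid}(b) to
$F_{P^{(1)}}$ and $F_{P^{(2)}}$, where $P^{(1)},P^{(2)}$ are the empirical
distributions of two disjoint subsamples of size $m$.

For the analysis, fix $\lambda\ge1$ and construct the criteria of
Section~\ref{sec:pairwise} with $t=\lambda s$ and $\epsilon=\omega(t)$. For all
$\mu$ and $j$,
\[
 F_\mu\lesssim W^j_\mu\lesssim\lambda^3F_\mu .
\]
The first inequality follows from~\eqref{eq:risk}, because
$\omega(\kappa^8t)\lesssim\epsilon\le W^0_\mu$. The second follows
from~\eqref{eq:chain} and both parts of Lemma~\ref{lem:growth}.

Proposition~\ref{prop:pointwise} with $j=0$ now shows that each $F_{P^{(i)}}$ is
a $(C\lambda^3,C^de^{-\lambda d})$-approximation of $F_P$. Since $r_P\le F_P$
and $\inf F_P\le2\omega(s)$, Proposition~\ref{prop:centroid}(b) gives
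\[
 \PP\big(r_P(\est)>C\lambda^{12}\omega(s)\big)
 \le\big(C\lambda^{12}e^{-\lambda}\big)^d .
\]
The estimator does not depend on $\lambda$, and the right side is at most
$e^{-\lambda/2}$ once $\lambda$ exceeds a numerical constant. Integrating the
tail gives $\E[r_P(\est)]\lesssim\omega(s)\lesssim\omega(d/n)$ for every $P$.
\qed

\subsection{Proof of Theorem~\ref{thm:local}: the upper bound}

If $n\le2$, the radius in the theorem is at least $1$ and a constant estimator
suffices. Otherwise let $m=\lfloor n/3\rfloor$, and let
$P^{(0)},P^{(1)},P^{(2)}$ be the empirical distributions of three disjoint
subsamples of size $m$. Construct the criteria of Section~\ref{sec:pairwise}
with tolerance $\epsilon$ and base radius $t=C_0(d+\log(1/\delta))/m$, where
$C_0$ is a large numerical constant. Put $\widehat w=w^3_{P^{(0)}}$. If
$\widehat w=\infty$, return a fixed point. Otherwise apply the rule of
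Proposition~\ref{prop:centroid}(b) to
\[
 \widehat F_i=\widehat w+G^1_{P^{(i)}},\qquad i=1,2 .
\]

Fix $P$. We may assume $b:=\epsilon+\omega_P(\kappa^8t)<\infty$.
By~\eqref{eq:chain}, each $W^j_P$ is then finite and $w^j_P\le b$. Let
$p=C^de^{-mt}$ be the failure probability in Proposition~\ref{prop:pointwise}.

\paragraph{Estimating the level.}
We claim that, with probability at least $1-C^dp$,
\begin{equation}\label{eq:hatw}
 w^2_P\lesssim\widehat w\le10b .
\end{equation}
The upper bound follows from Proposition~\ref{prop:pointwise} at a fixed $x$
with $W^4_P(x)\le2b$.

The lower bound is immediate off the event $E=\{\widehat w\le w^2_P\}$. Define
an auxiliary random function by $\widetilde F=G^3_{P^{(0)}}$ on $E$ and
$\widetilde F=G^2_P$ off $E$. Fix $x$. On $E$, apart from an event of
probability at most $2p$, Proposition~\ref{prop:pointwise}
and~\eqref{eq:stable} give
\[
 W^2_P(x)\le W^3_{P^{(0)}}(x)\lesssim W^1_{P^{(0)}}(x)+\widehat w
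 \le6W^2_P(x).
\]
By~\eqref{eq:convexify}, $\widetilde F$ is a $(C,2p)$-approximation of $G^2_P$.
Proposition~\ref{prop:centroid}(a) with $K=\Theta_0$ gives
$\inf\widetilde F\gtrsim w^2_P$ with probability at least $1-C^dp$. Since
$\inf\widetilde F\le6\widehat w$ on $E$, this proves~\eqref{eq:hatw}.

\paragraph{Locating the parameter.}
Condition on a first subsample for which~\eqref{eq:hatw} holds, and put
$F=\widehat w+G^0_P$. Then $\inf F\le16b$. For fixed $x$ and $i\in\{1,2\}$,
Proposition~\ref{prop:pointwise}, \eqref{eq:stable} and~\eqref{eq:hatw} show
that, with probability at least $1-2p$,
\[
 W^0_P(x)\le W^1_{P^{(i)}}(x)\le5W^2_P(x)\lesssim W^0_P(x)+\widehat w .
\]
So $\widehat F_1$ and $\widehat F_2$ are independent $(C,2p)$-approximations of
$F$. Proposition~\ref{prop:centroid}(b) gives
$W^0_P(\est)\le2F(\est)\lesssim b$ with probability at least $1-C^dp$, and
then~\eqref{eq:risk} gives $r_P(\est)\lesssim b$.

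The total failure probability is at most $C^de^{-mt}$, which is at most
$\delta$ for large enough $C_0$. Running the construction with $\epsilon/C$ in
place of $\epsilon$ completes the proof. \qed

\section{Discussion}\label{sec:discussion}

In each fixed dimension, the modulus~\eqref{eq:modulus} determines both whether
a convex problem is solvable without distributional assumptions and the rate at
which it can be solved. Several questions remain.

Proposition~\ref{prop:sharp} shows that $\omega$ and $d$ alone cannot locate
the expected risk between $\omega(1/n)$ and $\omega(d/n)$. Doing so requires an
effective dimension for the loss. Such a quantity might also settle the
infinite-dimensional question raised in~\cite{AD}, which our volume arguments
do not reach.

Our estimators are information-theoretic constructions with large constants.
Evaluating $U_{P_n,t}$ involves maximizing a convex function of $Q$, and we do
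not know whether an efficient algorithm attains the same guarantees for general
losses. It would also be useful to identify the losses for which a minimizer of
$U_{P_n,t}$ can replace the centroid.

\appendix
\section{Technical proofs}

\subsection{Finitely supported distributions suffice}\label{app:finite}

Suppose $\est$ has risk at most $b$ under every finitely supported
distribution. Let $Z_1,Z_2,\ldots$ be i.i.d.\ from $P\in\cP$. Apply the risk
bound to $P_N$, keep only the resamples with distinct indices, and take
expectations. By exchangeability,
\[
 \frac{N(N-1)\cdots(N-n+1)}{N^n}\,
 \E\big[r_{P_N}(\est(Z_1,\ldots,Z_n))\big]\le b .
\]
Conditionally on $Z_1,\ldots,Z_n$, the strong law gives
$\liminf_NL_{P_N}(\est)\ge L_P(\est)$ and
$\limsup_NL^\star_{P_N}\le L_P^\star$ almost surely. Fatou's lemma then gives
$\E[r_P(\est)]\le b$.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

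Let $\ell_z(\theta)=\langle z,\theta\rangle$ and
$\cZ=\{\pm e_1,\ldots,\pm e_d\}$, and let $\Theta$ be either the Euclidean unit
ball or the cube $[-1,1]^d$. In both cases $|\ell|\le1$, so a minimizer of $L_P$
has $r_Q\le4\|P-Q\|_{\rm TV}\le4\sqrt{2t}$ for $Q\in\cB(P,t)$. The two
distributions on $\{\pm e_1\}$ with means $\pm\sqrt t\,e_1$ are within squared
Hellinger distance $t$, and their excess risks are $\sqrt t(1\pm\theta_1)$.
Hence $\sqrt t\le\omega(t)\le4\sqrt{2t}$.

On the ball, an empirical minimizer has expected excess risk at most
$2\E\|\frac1n\sum_iZ_i-\E Z\|_2\le2/\sqrt n$.

On the cube we use Assouad's argument. For $v\in\{\pm1\}^d$ and
$a=\sqrt{d/(8n)}$, let $P_v(\pm e_j)=(1\pm av_j)/(2d)$. Then
$r_{P_v}(\theta)=\frac ad\sum_j(1+v_j\theta_j)$. If $v$ and $v'$ differ in one
coordinate, then $\dhel^2(P_v,P_{v'})\le a^2/d$, so
$\|P_v^n-P_{v'}^n\|_{\rm TV}\le\sqrt{2na^2/d}=1/2$. For uniform $v$, every
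estimator therefore has $\E[1+v_j\est_j]\ge1/2$, and so $\mm_n\ge a/2$. In both
cases Theorem~\ref{thm:global} supplies the opposite inequality.

\subsection{Proof of Proposition~\ref{prop:two-point}}\label{app:two-point}

Every $L_P^\star$ is finite by compactness and lower semicontinuity. The first
inequality holds because $\inf(r_P+r_Q)\le2\omega_P(t)$ for $Q\in\cB(P,t)$.

For the second we use the halving argument familiar from the theory of
approximately convex functions. Assume $J(t)<\infty$ and fix $P$. Any two
members of the convex set $\cB(P,t/4)$ are within squared Hellinger distance
$t$. If $\pi=a\pi_1+(1-a)\pi_2$ is supported on this set,
identity~\eqref{eq:mixture} gives
\[
 \Gamma(\pi)=a\Gamma(\pi_1)+(1-a)\Gamma(\pi_2)
 +\inf_\Theta\big\{ar_{\bar\pi_1}+(1-a)r_{\bar\pi_2}\big\}
 \le\max_i\Gamma(\pi_i)+J(t).
\]
Repeatedly halving the support shows that
$\Gamma(\pi)\le b:=\lceil\log_2(d+1)\rceil J(t)$ whenever $\pi$ has at most
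$d+1$ atoms. By~\eqref{eq:minimax}, any $d+1$ of the compact convex sets
$\{r_Q\le b\}$, $Q\in\cB(P,t/4)$, have a common point. Helly's theorem gives a
point common to all of them, so $\omega(t/4)\le b$. Two applications of the
inequality $\omega(2s)\le4\omega(s)$, from the proof of Lemma~\ref{lem:growth},
give $\omega(t)\le16b$.

\end{document}
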